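# A Computational Threshold for Gibbs Sampling in Open-Universe Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In an open-universe model, any observation may turn out to concern any object. The usual conditions for rapid mixing count all possible dependencies, so they say almost nothing about such models. This paper shows that it is enough to count expected dependencies, and locates the point at which inference becomes intractable. Suppose that each observation is a decision tree reading at most $k$ independent latent variables. Let $\rho$ bound, for each variable, the prior expectation of the total log-likelihood range of the observations that read it. If $k\rho$ is bounded by a constant below $1/e$, the partial-world Gibbs sampler of Arora, de Salvo Braz, Sudderth and Russell mixes in polynomial time, even with infinitely many possible objects. If $(k-1)\rho>1/e$, approximate inference is NP-hard. The threshold in the parameter $k\rho$ is therefore exactly $1/e$, and a general purpose sampler attains it.

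## 1 Introduction

Languages such as BLOG (Milch et al., 2005a) and Church (Goodman et al., 2008) describe worlds in which the existence and identity of objects are uncertain. Their promise is that one inference engine can serve every model. Arora et al. (2010) advanced this program by extending Gibbs sampling to partial worlds of varying structure. They proved detailed balance and measured large speedups. Two questions remain: when does such an engine converge quickly, and could another algorithm tolerate stronger evidence?

For a fixed dependency structure, Dobrushin's condition gives rapid mixing when the total interaction at each variable is small. Under identity uncertainty, however, there are worlds in which every observation refers to the same object. A useful condition must discount these worlds by their probability. It should also use the prior probability, which can be simulated, rather than the unknown posterior. The difficulty is that evidence can favor the very worlds in which dependencies concentrate.

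We determine when this feedback takes over. Below a threshold on the prior expected dependence, the sampler has an inverse polynomial spectral gap on its whole state space. Just above it, the feedback can be used to encode NP-hard problems.

Section 2 defines the models and the parameter $\rho$. Section 3 describes the samplers and earlier work. Section 4 proves rapid mixing (Theorem 1), and Section 5 proves hardness (Theorem 2).

## 2 Contingent Bayesian Networks

We use contingent Bayesian networks (CBNs; Milch et al., 2005b) in the following form. There is a countable set $\mathcal V$ of independent latent variables. Variable $v$ has a prior $\mu_v$ with full support on a countable domain, and $\mu=\prod_v\mu_v$. A *world* $x$ assigns a value to every variable.

There are $m$ observations. Observation $j$ has a decision tree $\mathcal T_j$, each internal node of which reads one variable and branches on its value. Every root-to-leaf path reads between $1$ and $k$ variables, all distinct, and we take $k\ge2$. The leaf reached gives a likelihood proportional to $e^{h_j(x)}$, where $0\le h_j\le\beta_j$. The posterior is

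$$\pi(dx)=Z^{-1}e^{H(x)}\mu(dx),\qquad H=\sum_{j=1}^m h_j .$$

A query variable is treated as an observation that reads it and has $\beta_j=0$. The *partial world* $\sigma(x)$ is the restriction of $x$ to the set $V(\sigma)$ of variables that some tree reads. Thus $|V(\sigma)|\le km$.

**Definition 1.** *The* load *of the model is*

$$\rho=\sup_{v\in\mathcal V}\ \sum_{j=1}^m\beta_j\,\mu(\mathcal T_j\text{ reads }v).$$

Each tree always reads its root, so $\beta_j\le\rho$.

**Example 1.** *Each of $m$ reports concerns an object drawn independently from a distribution $(p_1,p_2,\dots)$. Its tree reads the identity of the object and then an attribute of that object. If every $\beta_j=\beta$, then $k=2$ and $\rho=\beta\max\{1,m\max_ip_i\}$. The worst-case interaction at every attribute is $m\beta$.*

CBNs with dependent latent variables can be put in this form. Clamp the evidence. For each latent variable $X$, and each assignment on which its tree terminates, introduce an independent variable with the distribution prescribed there. To evaluate $X$, evaluate its tree recursively and then read the variable for the assignment reached. If evaluating one observation never instantiates more than $k$ latent variables, the result has depth at most $k$, with the same partial worlds and posterior. Our mixing bounds concern the sampler run on this parameterization. Some such choice is necessary, since a latent variable that copies its parent can freeze a single-variable sampler even without informative evidence.

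## 3 Related Work

### 3.1 Sampling over Partial Worlds

The samplers we study choose $v\in V(\sigma)$ uniformly and make one of two moves.

The *parent-conditional move* (Milch & Russell, 2006) redraws $v$ from its prior. It draws newly needed variables from their priors and discards unneeded ones. The result $\sigma'$ is accepted with probability

$$\min\Big\{1,\ \frac{|V(\sigma)|\,e^{H(\sigma')}}{|V(\sigma')|\,e^{H(\sigma)}}\Big\}.$$

The *Gibbs move* (Arora et al., 2010) applies when $v$ has a finite domain. It retains the *core*, which here is the assignment obtained by running each tree until it ends or is about to read $v$. For each value $a$ other than the current one, it independently extends the core and $v=a$ to a partial world $\sigma_a$, using the prior. For the current value it sets $\sigma_a=\sigma$. It then selects $\sigma_a$ with probability proportional to

$$\omega_a=\mu_v(a)\,e^{H(\sigma_a)}/|V(\sigma_a)|.$$

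A *partial-world sampler* assigns one of these moves to each variable. The algorithms of both papers are special cases. With $(\sigma,\sigma')$ one step at stationarity, write

$$\mathcal E(f)=\tfrac12E\big(f(\sigma')-f(\sigma)\big)^2,\qquad t_{\rm rel}=\sup_f\ \mathrm{Var}_\pi(f)/\mathcal E(f),$$

where the supremum is over bounded nonconstant $f$.

Earlier guarantees for such algorithms include asymptotic convergence of trace samplers (Borgström et al., 2016) and geometric ergodicity of trans-dimensional chains over finitely many models (Qin, 2023). They do not give polynomial bounds for the models above.

### 3.2 Mixing with Fixed Structure

If each tree always reads the same variables, Dobrushin's condition holds whenever $(k-1)\rho<2$ (Georgii, 2011, Proposition 8.8). Zero-free regions for multi-spin interactions (Barvinok, 2024) and the sampling local lemma (Liu et al., 2026) also count every variable on which a factor can depend. Mossel and Sly (2013) allow small average degree in a random graph, but that graph stays fixed during sampling. Expected read counts of decision trees appear in the cell-probe lower bounds of Alekseev et al. (2025). We know of no earlier mixing condition based on them.

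Our proof borrows several tools:

- Poisson auxiliary variables, as in Zhang and De Sa (2019).
- The cluster expansion (Kotecký & Preiss, 1986).
- Polymer birth and death chains (Fernández et al., 2001; Z. Chen et al., 2021).
- Spectral independence and localization (Anari et al., 2020; X. Chen et al., 2021; Chen & Eldan, 2022).

The fact that an algorithm cannot react to a variable before reading it underlies hybrid arguments (Bennett et al., 1997). Sly (2010) used a reduction from maximum cut to establish a sharp threshold.

Spectral independence is usually applied after conditioning on values of variables. That fails here, because conditioning can increase the load by an arbitrary factor. We instead condition on entire components of an auxiliary structure, which preserves the bound on the load.

## 4 Rapid Mixing Below the Threshold

**Theorem 1.** *For each $\kappa<1/e$ there is a constant $C$ such that, on every model with $k\rho\le\kappa$, every partial-world sampler satisfies*

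$$t_{\rm rel}\le k\,(2m)^{C}.$$

*If $\kappa<1/e^2$, then $t_{\rm rel}\le Ckm$. The sampler is within total variation distance $\varepsilon$ of the posterior after $\lceil t_{\rm rel}(m+\log(1/\varepsilon))\rceil$ steps from a prior draw, or after $\lceil t_{\rm rel}\log(1/(\varepsilon\pi(\sigma_0)))\rceil$ steps from any partial world $\sigma_0$.*

The bounds on $t_{\rm rel}$ do not depend on the number of variables, their domains, or their smallest prior probabilities. The order $km$ is optimal: with $m$ disjoint full trees of depth $k$, a root variable can change only when it is chosen.

Throughout this section, fix $\delta>0$ with

$$k\rho\le e^{-1-\delta}. \tag{1}$$

For the first bound we may take $\delta\le1$. For the second we take $\delta>1$.

### 4.1 Auxiliary Variables

A leaf $\ell$ of $\mathcal T_j$ determines an assignment to the variables $\mathrm{vars}(\ell)$ on its path. Put $\beta_\ell=\beta_j$. Leaves of different trees are regarded as distinct.

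For a finite multiset $A$ of leaves, let $|A|$ be its size and $\mathrm{vars}(A)$ its set of variables. Let $[A]$ be the event that $x$ reaches all its leaves, and write $\mu(A)=\mu([A])$. For numbers $\theta_\ell$, put

$$\theta^A=\prod_\ell\theta_\ell^{A(\ell)}/A(\ell)!\,.$$

Two members of $A$ are adjacent if they share a variable. A *polymer* $\gamma$ is a nonempty connected multiset. We write $\gamma\in A$ if $\gamma$ is a component of $A$, $\gamma\ni v$ if $v\in\mathrm{vars}(\gamma)$, and $\gamma\perp A$ if $\gamma$ and $A$ share no variable.

A *weighting* is a family $\lambda$ with $0\le\lambda_\ell\le\beta_\ell$. It defines $H=\sum_\ell\lambda_\ell1_{[\ell]}$, and hence $Z$ and $\pi$. The given model is one weighting. Our estimates hold for all weightings, with the trees and the $\beta_j$ fixed. *Deleting* a set $U$ of variables means setting $\lambda_\ell=0$ whenever $\mathrm{vars}(\ell)$ meets $U$. This gives another weighting, with normalizing constant $Z_U\le Z$.

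Draw $x\sim\pi$. Given $x$, let $S$ contain an independent $\mathrm{Poisson}(\lambda_\ell)$ number of copies of each leaf $\ell$ reached by $x$. Then

$$P(dx,\,S=A)=Z^{-1}\lambda^A1_{[A]}(x)\,\mu(dx).$$

Given $S$, the world therefore has law $\mu(\cdot\mid S)$, which is a product measure. Also $P(S=A)=w(A)/Z$, where $w(A)=\lambda^A\mu(A)$ factors over components. Hence

$$P(\gamma\in S)=w(\gamma)\,Z_{\mathrm{vars}(\gamma)}/Z\le w(\gamma). \tag{2}$$

Given $\gamma\in S$, the remainder $S-\gamma$ has the law obtained by deleting $\mathrm{vars}(\gamma)$. Since a world reaches one leaf of each tree, $S$ has at most $m$ components.

For a bounded function $f$ of the world, define

$$F(A)=E_\mu[f\mid A],\qquad D(f)=E\,\mathrm{Var}(f\mid S).$$

**Proposition 1.** *If $f$ depends only on $\sigma(x)$, then $\mathcal E(f)\ge D(f)/(2km)$.*

*Proof.* Let $H_v(x)$ be the sum of $h_j(x)$ over the trees that do not read $v$. Let $\mathrm{Var}_vf$ be the variance over $x_v\sim\mu_v$ with the other variables fixed. Given $x$, we have $v\notin\mathrm{vars}(S)$ with probability $e^{H_v-H}$. The Efron–Stein inequality for $\mu(\cdot\mid S)$ gives

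$$D(f)\le\sum_vD_v,\qquad D_v=Z^{-1}E_\mu\big[e^{H_v}\,\mathrm{Var}_vf\big].$$

Neither $H_v$ nor the event that $v$ is read depends on $x_v$, and $\mathrm{Var}_vf=0$ off that event. We show that moves at $v$ contribute at least $D_v/(2km)$ to $\mathcal E(f)$.

A parent-conditional proposal can be made by completing $\sigma$ to $x$ from the prior, and redrawing $x_v$ to obtain $x'$. On the event that $v$ is read, accepted moves have stationary measure

$$Z^{-1}\min\Big\{\frac{e^{H(x)}}{|V(\sigma(x))|},\frac{e^{H(x')}}{|V(\sigma(x'))|}\Big\}\,\mu(dx)\,\mu_v(x'_v).$$

The minimum is at least $e^{H_v}/(km)$, so the contribution is at least $D_v/(km)$.

For a Gibbs move, fix a core $c$ for which $v$ is read. The core equals $c$ exactly when $x$ agrees with $c$, and $c$ determines $H_v$. Let $\nu_a$ be the prior law of $\sigma(x)$ given $c$ and $x_v=a$. The stationary probability of choosing $v$, with core $c$, candidates $(\sigma_b)$ and current value $a$, is $Z^{-1}\mu(c)\,\omega_a\prod_b\nu_b(\sigma_b)$. With $f_a=f(\sigma_a)$,

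$$\frac{\sum_{a,b}\omega_a\omega_b(f_a-f_b)^2}{2\sum_a\omega_a}=\min_y\sum_a\omega_a(f_a-y)^2\ge\frac{e^{H_v}}{km}\cdot\frac12\sum_{a,b}\mu_v(a)\mu_v(b)(f_a-f_b)^2 .$$

For $a\ne b$, the candidates are independent under $\prod_b\nu_b$. Under any other coupling, $E(f_a-f_b)^2$ is at most twice as large, because $\mathrm{Var}(f_a-f_b)\le2\,\mathrm{Var}f_a+2\,\mathrm{Var}f_b$. Compare with the coupling that uses one completion of $c$ for all values of $v$. The right side then has mean at least $e^{H_v}E_\mu[\mathrm{Var}_vf\mid c]/(2km)$. Multiply by $\mu(c)/Z$ and sum over $c$. □

These formulas also show that the transition operator is reversible and positive semidefinite. Indeed, products and minima of nonnegative numbers are positive semidefinite kernels, and rejections add a nonnegative diagonal. The total variation claims of Theorem 1 then follow from the usual $\chi^2$ bound, since $d\mu/d\pi\le e^m$.

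It remains to bound $\mathrm{Var}_\pi(f)$ by a multiple of $D(f)$. We may assume that only finitely many $\lambda_\ell$ are nonzero. The general case follows by letting their support increase, since $\mathrm{Var}_\pi(f)$ and $D(f)=Z^{-1}\sum_Aw(A)\mathrm{Var}_\mu(f\mid A)$ both converge.

### 4.2 Counting by First Contact

Say that $A$ is *rooted* at a finite assignment $\tau$ if every component of $A$ meets $\mathrm{vars}(\tau)$. The empty multiset is rooted. The next estimate holds however improbable $\tau$ is.

**Proposition 2.** *Suppose $a,t>0$ and $a\rho e^{(k-1)t}\le t$. Then, for all $\tau$ and $v$,*

$$\sum_{A\text{ rooted at }\tau}(a\beta)^A\mu(A\mid\tau)\le e^{t|\mathrm{vars}(\tau)|},\qquad\sum_{\gamma\ni v}(a\beta)^\gamma\mu(\gamma)\le e^t-1 .$$

*Proof.* The *first contact* of a leaf is the first variable of $\mathrm{vars}(\tau)$ on its path, if there is one. Take numbers $b_v\in[0,1]$ for $v\in\mathrm{vars}(\tau)$, with sum $b$. Suppose $0\le\theta_\ell\le a\beta_\ell$ for all leaves, and $\theta_\ell\le b_va\beta_\ell$ for those with first contact $v$. We prove by induction on $n$ that, for all such data,

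$$G_n(\tau,\theta):=\sum_{A\text{ rooted at }\tau,\ |A|\le n}\theta^A\mu(A\mid\tau)\le e^{tb}.$$

The case $n=0$ is trivial. For $r\in[0,1]$, obtain $\theta(r)$ by multiplying $\theta_\ell$ by $r$ for each leaf that meets $\mathrm{vars}(\tau)$. Then $G_n(\tau,\theta(r))$ is a polynomial in $r$, equal to $1$ at $r=0$, and

$$\frac d{dr}G_n(\tau,\theta(r))=\sum_{\ell\text{ meeting }\mathrm{vars}(\tau)}\theta_\ell\,\mu(\ell\mid\tau)\,G_{n-1}(\tau\cup\ell,\theta(r)),$$

where leaves inconsistent with $\tau$ are omitted.

The induction hypothesis applies to $\tau\cup\ell$, with numbers $rb_v$ on the old variables and $1$ on the at most $k-1$ new ones. This is because a first contact at an old variable is also a first contact with $\tau$. The last factor is thus at most $e^{t(rb+k-1)}$.

The event that $\mathcal T_j$ first meets $\mathrm{vars}(\tau)$ at $v$ depends only on variables outside $\tau$. Its probability given $\tau$ is therefore at most $\mu(\mathcal T_j\text{ reads }v)$. Hence the coefficients $\theta_\ell\mu(\ell\mid\tau)$ in the sum total at most $a\rho b$, and the derivative is at most $tb\,e^{trb}$. Integration completes the induction.

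Take $\theta=a\beta$ and all $b_v=1$, and let $n\to\infty$, to get the first claim. For the second, let $\tau$ assign only $v$, remove the empty multiset, and average over the value of $v$. □

By (1), we may take $a=e^\delta$ and $t=1/k$. This gives

$$\sum_{A\text{ rooted at }\tau}e^{\delta|A|}\lambda^A\mu(A\mid\tau)\le e^{|\mathrm{vars}(\tau)|/k},\qquad\sum_{\gamma\ni v}e^{\delta|\gamma|}w(\gamma)\le\frac2k. \tag{3}$$

Every polymer contains one of the at most $m$ root variables, and $2y\le e^y$ for all $y$. Consequently

$$\sum_{\gamma\ni v}|\gamma|\,w(\gamma)\le\frac1{k\delta},\qquad\sum_{|\gamma|>M}w(\gamma)\le me^{-\delta M}. \tag{4}$$

### 4.3 Influence Between Polymers

We use the following form of the cluster expansion (Ueltschi, 2004, Theorem 1 and Equation (5)). Let $X$ range over the nonempty finite subsets of $\mathcal V$. Suppose $z^*\ge0$ satisfies

$$\sum_{X\ni v}z^*(X)e^{\alpha|X|}\le\alpha\ \text{ for all }v,\qquad\sum_Xz^*(X)e^{\alpha|X|}<\infty. \tag{5}$$

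There are coefficients $\varphi(X_1,\dots,X_n)$, depending only on which of the sets intersect, with two properties. First, whenever $|z|\le z^*$,

$$\sum_{\mathcal X\text{ pairwise disjoint}}\ \prod_{X\in\mathcal X}z(X)=\exp\Big(\sum_{n\ge1}\sum_{X_1,\dots,X_n}\varphi(X_1,\dots,X_n)\prod_iz(X_i)\Big),$$

with absolute convergence. Second, for each $v$, the sum of $|\varphi|\prod_iz^*(X_i)$ over tuples whose union contains $v$ is at most $\alpha$.

**Proposition 3.** *If $\delta\le1$ and $w(\gamma)>0$, then*

$$\sum_{\gamma'}|\gamma'|\,\big|P(\gamma'\in S\mid\gamma\in S)-P(\gamma'\in S)\big|\le3|\gamma|/\delta^2 .$$

*Proof.* We center each log-likelihood, which halves the bound on its magnitude. Since $H-\frac12\sum_j\beta_j=\sum_\ell(\lambda_\ell-\beta_\ell/2)1_{[\ell]}$, expanding the exponential gives

$$Ze^{-\sum_j\beta_j/2}=\sum_{\mathcal X\text{ pairwise disjoint}}\ \prod_{X\in\mathcal X}z(X),\qquad z(X)=\sum_{\mathrm{vars}(\gamma')=X}(\lambda-\beta/2)^{\gamma'}\mu(\gamma').$$

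For every weighting, $|z(X)|\le\bar z(X):=\sum_{\mathrm{vars}(\gamma')=X}(\beta/2)^{\gamma'}\mu(\gamma')$.

Put $z^*(X)=e^{\delta|X|/k}\bar z(X)$ and $\alpha=1/(2k)$. Proposition 2 applies with $a=e^{\delta+1/2}/2$ and $t=\log(1+\alpha)$, because

$$a\rho e^{(k-1)t}\le\alpha e^{-1/2}(1+\alpha)^{k-1}\le\frac\alpha{1+\alpha}\le t .$$

Since $|\mathrm{vars}(\gamma')|\le k|\gamma'|$, it gives the first condition in (5). Summing over root variables gives the second.

Let $\psi(Y)$ be four times the sum of $|\varphi|\prod_i\bar z(X_i)$ over tuples with union $Y$. Then $\sum_{Y\ni v}\psi(Y)e^{\delta|Y|/k}\le2/k$, so

$$\sum_{Y\ni v}|Y|\,\psi(Y)\le1/\delta .$$

In the expansion of $\log Z_U$, a term with union $Y$ depends on $U$ only through $U\cap Y$. Terms that miss $U$ or $U'$ therefore cancel in the following second difference:

$$\Big|\log\frac{Z_{U\cup U'}}{Z_U}-\log\frac{Z_{U'}}Z\Big|\le\sum_{Y\text{ meeting both }U\text{ and }U'}\psi(Y).$$

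Both ratios lie in $(0,1]$, so the same bound holds without the logarithms.

Take $U=\mathrm{vars}(\gamma)$ and $U'=\mathrm{vars}(\gamma')$. By (2) and (4), the polymers $\gamma'\perp\gamma$ contribute at most

$$\sum_{Y\text{ meeting }U}\psi(Y)\,\frac{|Y|}{k\delta}\le\frac{|\gamma|}{\delta^2}.$$

The polymers $\gamma'\ne\gamma$ that meet $U$ have conditional probability zero, and contribute at most $|\gamma|/\delta$. The polymer $\gamma$ itself contributes at most $|\gamma|$. □

### 4.4 Small Polymers

Let $P^M$ be the law of $(x,S)$ conditioned on every component having size at most $M$. Under $P^M$, the multiset $S$ takes finitely many values. Sums over polymers below omit those of zero weight. We begin with two standard facts.

**Proposition 4.** *Let $\Omega_i$ be finitely many events of positive probability under a law $Q$, and let $c_i>0$. For every bounded $g$,*

$$\sum_ic_iQ(\Omega_i)\big(E_Q[g\mid\Omega_i]-E_Qg\big)^2\le\mathrm{Var}_Q(g)\,\max_i\sum_jc_j\big|Q(\Omega_j\mid\Omega_i)-Q(\Omega_j)\big| .$$

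*Proof.* The left side is $\sum_i\langle g-E_Qg,u_i\rangle^2$, where $u_i=\sqrt{c_i/Q(\Omega_i)}\,(1_{\Omega_i}-Q(\Omega_i))$. The Gram matrix of the $u_i$ is similar to the matrix with entries $c_j(Q(\Omega_j\mid\Omega_i)-Q(\Omega_j))$. Its largest eigenvalue is at most the largest absolute row sum of that matrix. □

**Proposition 5.** *If $\sum_{\gamma\ni v}|\mathrm{vars}(\gamma)|\,w(\gamma)\le q<1$ for all $v$, then every function $G$ satisfies*

$$\mathrm{Var}^M(G(S))\le\frac1{1-q}\,E^M\sum_{\gamma\perp S,\ |\gamma|\le M}w(\gamma)\big(G(S+\gamma)-G(S)\big)^2 .$$

*Proof.* Let each component die at rate $1$, and let each $\gamma\perp S$ of size at most $M$ be born at rate $w(\gamma)$. This chain is reversible for the law of $S$ under $P^M$, and the expectation above is its Dirichlet form.

Use the path metric in which $A$ and $A+\gamma$ are at distance $d=|\mathrm{vars}(\gamma)|$, and couple these two states by making identical moves where possible. The death of $\gamma$ contributes $-d$ to the drift of the distance. Births that meet $\gamma$ contribute at most $qd$. By path coupling (Bubley & Dyer, 1997), Lipschitz constants decay at rate $1-q$. Applying this to an eigenfunction shows that the spectral gap is at least $1-q$. □

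The next proposition bounds this Dirichlet form by the conditional variance.

**Proposition 6.** *For every $n\ge1$ and every value of $S$,*

$$\sum_{\gamma\perp S,\ |\gamma|=n}w(\gamma)\big(F(S+\gamma)-F(S)\big)^2\le2e^{(1-\delta)n}\,\mathrm{Var}(f\mid S).$$

*In particular, the corresponding sum over $|\gamma|\le n$ is at most $4e^n\,\mathrm{Var}(f\mid S)$.*

*Proof.* Apply Proposition 4 to $\mu(\cdot\mid S)$, with events $[\gamma]$ and coefficients $\lambda^\gamma$. Events on disjoint variables are independent. By (3), the row sum for $\gamma$ is thus at most

$$\sum_{\gamma'\not\perp\gamma,\ |\gamma'|=n}\lambda^{\gamma'}\big(\mu(\gamma'\mid\gamma)+\mu(\gamma')\big)\le e^{-\delta n}(e^n+2n)\le2e^{(1-\delta)n}.\qquad\square$$

We can now prove the linear bound in Theorem 1. If $\delta>1$, then (4) permits $q=1/\delta$ in Proposition 5. Apply it to $F$, use Proposition 6, and let $M\to\infty$. This gives

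$$\mathrm{Var}_\pi(f)=D(f)+\mathrm{Var}(F(S))\le\Big(1+\frac{2\delta}{(\delta-1)(e^{\delta-1}-1)}\Big)D(f),$$

and Proposition 1 yields $t_{\rm rel}\le Ckm$.

From now on $\delta\le1$. Set

$$M=\big\lceil\delta^{-1}\log(48m^2/\delta)\big\rceil,\qquad\eta=me^{-\delta M},\qquad s_0=\log(2/\delta).$$

Then $M\ge3/\delta$ and $\eta\le\delta/(48m)$.

**Proposition 7.** *For every weighting, $\mathrm{Var}^M(f)\le\Gamma\,E^M\mathrm{Var}(f\mid S)$, where $\Gamma=1+8\exp(M+4Ms_0/\delta^2)$.*

*Proof.* We first transfer Proposition 3 to $P^M$. Let $|\gamma|\le M$. By (2) and (4), a component larger than $M$ occurs with probability at most $\eta$, under both $P$ and $P(\cdot\mid\gamma\in S)$. For any choice of signs, $\sum_{|\gamma'|\le M}\pm|\gamma'|1_{\{\gamma'\in S\}}$ has magnitude at most $mM$. Truncation therefore changes each of its two expectations by at most $2mM\eta\le M/2$. Hence, for every weighting,

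$$\sum_{\gamma'}|\gamma'|\,\big|P^M(\gamma'\in S\mid\gamma\in S)-P^M(\gamma'\in S)\big|\le4M/\delta^2. \tag{6}$$

Now draw $S$ from $P^M$, and reveal each component $\gamma$ at an independent exponential time of rate $|\gamma|$. Let $R_s$ be the part revealed by time $s$. A remainder $A$ stays hidden with probability $e^{-s|A|}$. Given the history up to time $s$, the remainder therefore has the truncated law for the weighting $e^{-s}\lambda$ with $\mathrm{vars}(R_s)$ deleted. Call this conditional law $Q_s$.

Put $\Phi(s)=E^M\mathrm{Var}_{Q_s}(F(S))$, which is a smooth function of $s$. The process $E_{Q_s}F$ is a martingale, and $\Phi(s)-\Phi(s+\epsilon)$ is the mean square of its increment. Its increment is $O(\epsilon)$ if nothing is revealed, and two or more revelations have probability $O(\epsilon^2)$. Thus

$$-\Phi'(s)=E^M\sum_{\gamma\perp R_s}|\gamma|\,Q_s(\gamma\in S)\big(E_{Q_s}[F\mid\gamma\in S]-E_{Q_s}F\big)^2 .$$

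By Proposition 4 and (6), this is at most $(4M/\delta^2)\Phi(s)$. So $\Phi(0)\le e^{4Ms_0/\delta^2}\Phi(s_0)$.

At time $s_0$, each polymer has weight at most $(\delta/2)w(\gamma)$. By (4), Proposition 5 applies to $Q_{s_0}$ with $q=1/2$. Averaging over $R_{s_0}$ and using Proposition 6 gives $\Phi(s_0)\le8e^ME^M\mathrm{Var}(f\mid S)$. Finally, $\mathrm{Var}^M(f)=E^M\mathrm{Var}(f\mid S)+\Phi(0)$. □

### 4.5 Large Polymers

Large components are rare, but a spectral gap must also control functions concentrated on rare events. We use a counting argument. Almost every leaf of a very large component is attached to a large component of the remainder. Yet a component attracts, in expectation, fewer leaves than it contains.

**Proposition 8.** *There is a constant $C(\delta)$ such that $\mathrm{Var}_\pi(f)\le(2m)^{C(\delta)}D(f)$.*

*Proof.* Let $B=B(S)$ be the union of the components larger than $M$, and let $N=|B|$. Subtract a constant from $f$ so that $E[f\mid N=0]=0$, and write $D=D(f)$.

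Given $B$, the variables of $B$ are fixed. The other variables and $S-B$ have the truncated law with $\mathrm{vars}(B)$ deleted. Proposition 7 therefore gives

$$E\,\mathrm{Var}(f\mid B)\le\Gamma D,\qquad\text{and in particular}\qquad E[f^21_{\{N=0\}}]\le\Gamma D. \tag{7}$$

Also, if $\tau$ assigns at most $k$ variables, all outside $\mathrm{vars}(B)$, then

$$P(x\text{ agrees with }\tau\mid B)\le e\,\mu(\tau). \tag{8}$$

To see this, split $S-B$ into the components $A_1$ that meet $\mathrm{vars}(\tau)$ and the rest $A_2$. Their weight jointly with $\tau$ is $\mu(\tau)\lambda^{A_1}\mu(A_1\mid\tau)w(A_2)$. The sum of $w(A_2)$ is at most the conditional normalizing constant, and (3) bounds the sum over $A_1$ by $e$.

*Counting leaves.* Call a member $\ell$ of $S$ *attached* if it shares a variable with $B(S-\ell)$. Let $N_1$ count the attached members, with multiplicity. Let $N_2$ be the total size of the components whose size lies in $(M,2M]$.

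A component $\gamma$ larger than $2M$ has at most one unattached member. For suppose $\ell$ is unattached. Every component of $\gamma-\ell$ meets $\ell$, and so has size at most $M$. Any other member $\ell'$ lies in one such component $K$. Then $\gamma-K$ is connected, omits $\ell'$, and is larger than $M$. The component of $\gamma-\ell'$ containing it meets $\ell'$, so $\ell'$ is attached. It follows that

$$N\le N_1+N_2+N/(2M). \tag{9}$$

*Attached leaves.* Let $J$ be the sum of $\beta_j$ over the trees that read a variable of $B$ in world $x$. Then $J\le m$. Apply the identity $E[Yg(Y-1)]=E[Y]\,E[g(Y)]$, valid for Poisson $Y$, to each multiplicity in $S$ given $x$. This gives $E[N_1f^2]\le E[Jf^2]$.

Decompose the event that a tree reads a variable of $B$ according to the path $\tau$ leading to its first contact. By (8) and (1),

$$E[J\mid B]\le e\rho\,|\mathrm{vars}(B)|\le e^{-\delta}N .$$

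With $\bar f=E[f\mid B]$, we have $f^2\le e^{\delta/2}\bar f^2+(3/\delta)(f-\bar f)^2$. Jensen's inequality and (7) now give

$$E[N_1f^2]\le e^{-\delta/2}E[Nf^2]+3m\Gamma D/\delta. \tag{10}$$

*Components of intermediate size.* We have $N_2\le2Mm$ and $E[f^2\mid S]=\mathrm{Var}(f\mid S)+F(S)^2$. Since $w$ factors over components,

$$E[N_2f^2]\le2MmD+E\sum_{\gamma\perp S,\ M<|\gamma|\le2M}|\gamma|\,w(\gamma)\,F(S+\gamma)^2 .$$

Bound $F(S+\gamma)^2$ by $2F(S)^2+2(F(S+\gamma)-F(S))^2$. Then (4) and Proposition 6 give

$$E[N_2f^2]\le2MmD+4M\eta\,E[f^2]+16Me^{2M}D. \tag{11}$$

*Conclusion.* Note that $E[Nf^2]$ is finite and that $1-e^{-\delta/2}-1/(2M)\ge\delta/6$. Combining (9)–(11),

$$\frac{\delta M}6E[f^21_{\{N>0\}}]\le\frac\delta6E[Nf^2]\le4M\eta\,E[f^2]+\Gamma'D,$$

where $\Gamma'=3m\Gamma/\delta+2Mm+16Me^{2M}$. Since $24\eta/\delta\le1/2$ and $\delta M\ge3$, we obtain $E[f^21_{\{N>0\}}]\le\frac12E[f^2]+2\Gamma'D$. Adding (7) gives

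$$\mathrm{Var}_\pi(f)\le E[f^2]\le(2\Gamma+4\Gamma')D .$$

As $M=O_\delta(\log 2m)$, this factor is at most $(2m)^{C(\delta)}$. □

Propositions 1 and 8 complete the proof of Theorem 1.

## 5 Hardness Above the Threshold

**Theorem 2.** *There is an absolute constant $\varepsilon>0$ with the following property. Fix $k\ge2$ and $\rho_0>1/(e(k-1))$. Consider explicitly given finite models with depth at most $k$, load at most $\rho_0$, and domains of size at most three.*

*(a) Unless NP = RP, no randomized polynomial-time algorithm estimates within $\varepsilon$ the posterior probability that two given variables differ. Nor can one sample from the posterior within total variation distance $\varepsilon/2$.*

*(b) On an infinite family of these models, every partial-world sampler has $t_{\rm rel}\ge e^{\Omega(m)}$.*

The construction makes a value that is rare under the prior common under the posterior. Dependencies guarded by that value then add little to the load.

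Choose $\beta>0$ with $e^\beta$ rational and $\rho'=\rho_0-2\beta>1/(e(k-1))$. Every $h_j$ below takes values in $\{0,\beta\}$.

**Proposition 9.** *Let $v$ be a variable with a distinguished value $0$. For every $K$, there is a finite set of new variables and observations of depth $k$ with the following properties. Summing out the new variables multiplies the weight of every nonzero value of $v$, relative to $0$, by a common factor of at least $K$. The load added to $v$ is at most $\rho'$, and each new variable has load at most $\rho_0$.*

*Proof.* Fix a small rational $p$ and put $n=\lfloor\rho'/(\beta p^{k-1})\rfloor$. An *amplifier* of height $0$ is empty. An amplifier of height $i+1$ on $v$ consists of $n$ groups. Each group has $k-1$ new Bernoulli$(p)$ variables, each with its own amplifier of height $i$, and one observation. This observation reads the $k-1$ variables in order and stops with $h=0$ at the first zero. If there is no zero, it reads $v$ and sets $h=\beta1_{\{v\ne0\}}$.

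The load added to $v$ is $n\beta p^{k-1}\le\rho'$. Each new variable has load at most $\rho'+\beta$. The factors $K_i$ produced by amplifiers of height $i$ satisfy $K_0=1$ and

$$K_{i+1}=\Big(1+(e^\beta-1)\Big(\frac{pK_i}{1-p+pK_i}\Big)^{k-1}\Big)^{n}.$$

For fixed $i$, as $p\to0$, $K_i$ tends to a finite limit $\zeta_i$, where

$$\zeta_0=1,\qquad\zeta_{i+1}=\exp(\rho''\zeta_i^{k-1}),\qquad\rho''=\rho'(e^\beta-1)/\beta\ge\rho'.$$

This sequence increases. A finite limit $\zeta$ would satisfy $\rho''=\zeta^{1-k}\log\zeta\le1/(e(k-1))$, which is false. Choose $i$ with $\zeta_i>K$, and then choose $p$ small enough. □

*Proof of Theorem 2.* Let $G$ be a graph of maximum degree three with $n$ vertices, none isolated. Give each vertex $u$ a uniform spin $y_u\in\{-1,1\}$, and make every spin a query variable. Fix a positive integer $r$ and put $p_0=1/(3r)$.

For each edge $\{u,u'\}$, create $r$ gate variables $g\in\{0,-1,1\}$ with prior $(1-p_0,p_0/2,p_0/2)$. Give each gate an amplifier with factor $K\ge1/p_0$, and two further observations. Both read $g$ and stop with $h=0$ if $g=0$. Otherwise, the first reads $y_u$ and sets $h=\beta1_{\{y_u=g\}}$. The second reads $y_{u'}$ and sets $h=\beta1_{\{y_{u'}=-g\}}$.

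A gate has load at most $\rho'+2\beta=\rho_0$. A spin has load at most $3r\beta p_0=\beta$. Summing out a gate and its amplifier favors $y_u\ne y_{u'}$ by the ratio

$$\frac{1-p_0+p_0K(e^{2\beta}+1)/2}{1-p_0+p_0Ke^\beta}\ \ge\ 1+\frac{(e^\beta-1)^2}{2(1+e^\beta)}.$$

The posterior of the spins is thus proportional to $W^{\mathrm{cut}(y)}$, where the choice of $r$ makes $W$ as large a constant as we wish. No parameter depends on $G$, so the model has size $\Theta(n)$.

(a) The entropy of the spins is at most $n\log2$. Hence

$$\mathrm{maxcut}(G)-\frac{n\log2}{\log W}\le E_\pi\,\mathrm{cut}(y)\le\mathrm{maxcut}(G).$$

The maximum cut contains at least half the edges, and so at least $n/4$ edges. Estimating $\pi(y_u\ne y_{u'})$ within $\varepsilon$ for each edge therefore approximates it with relative error at most $2\varepsilon+4\log2/\log W$. For some absolute relative error, this is NP-hard on graphs of maximum degree three (Berman & Karpinski, 1999). Choose $\varepsilon$ and $W$ accordingly. A randomized algorithm would give NP ⊆ BPP, and hence NP = RP. An approximate sampler would supply the estimates by averaging.

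(b) Let $G$ range over cubic bipartite expanders, in which every set of $n/2$ vertices has at least $cn$ outgoing edges. Let $T$ be the sum of the spins on one side minus the sum on the other. If $T=0$, at least $cn$ edges are uncut. So $\pi(T=0)\le2^nW^{-cn}\le2^{-n}$ for large $W$.

Query variables are retained by moves at other variables, so one step changes the even integer $T$ by at most $2$. For $f=\mathrm{sign}(T)$, it follows that $\mathcal E(f)\le\pi(T=0)$. By symmetry, $\mathrm{Var}_\pi(f)=1-\pi(T=0)$. Hence $t_{\rm rel}\ge2^n-1$. □

For any $\kappa>1/e$, we have $\kappa/k>1/(e(k-1))$ once $k$ is large. Thus the constant $1/e$ in Theorem 1 cannot be increased for these samplers, and, unless NP = RP, no polynomial-time algorithm can improve on it.

## 6 Conclusions

Inference in the class of models with $k\rho\le\kappa$ is tractable for $\kappa<1/e$ and NP-hard for $\kappa>1/e$. Existing general purpose samplers cover the whole tractable side. The result also measures the cost of contingent structure: for $1/e<(k-1)\rho<2$, models of fixed structure satisfy Dobrushin's condition, while contingent models are NP-hard.

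Like Dobrushin's condition, ours requires individually weak observations, although the total evidence may grow linearly in $m$. A number variable read by every observation has load $\sum_j\beta_j$, so the theorem is normally useful only after conditioning on such a variable. Two questions remain open. One is the behavior, for fixed $k$, in the window $1/(ek)\le\rho\le1/(e(k-1))$. The other is whether the linear bound on the relaxation time extends from $1/e^2$ to $1/e$.
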